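\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Hard Thresholding under Adversarial Contamination:\\ A Short Proof of Signal Adaptivity and the Oracle Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Yang (2026) proved that their two-stage iterative hard thresholding algorithm, AC-IHT, is signal-adaptive in sparse regression with contaminated responses. We give a short proof of this theorem. It combines one scalar inequality for hard thresholding, one concentration bound for the augmented design, and an induction on a single Euclidean norm. The same argument gives their first-stage bound, selection bound and strong oracle property. It needs no coupled system of conditions on the two thresholds, so the error bounds extend to limiting thresholds that depend on neither the sparsity nor the number of outliers. We also show that a condition on the initial thresholds, imposed in the original proof but absent from the original statement, cannot be deleted.
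\end{abstract}

\section{Introduction}

A few corrupted responses can ruin a least-squares fit, and a standard remedy is to estimate the corruption along with the coefficients. This leads to the model
\begin{equation}\label{model}
Y=X\beta^*+\sqrt n\,\theta^*+\xi ,
\end{equation}
with design $X\in\mathbb R^{n\times p}$, sparse coefficients $\beta^*\in\mathbb R^p$ and sparse contamination $\theta^*\in\mathbb R^n$. The noise $\xi$ is independent of $X$ and satisfies $\mathbf E e^{v^\top\xi}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^n$. We assume $n,p\ge2$ and write $s=\|\beta^*\|_0\ge1$ and $o=\|\theta^*\|_0\vee1$.

For this model, \citet{LY26} introduced Adversarial Contamination-resistant Iterative Hard Thresholding (AC-IHT). Their main result, Theorem~2 of their paper, says that AC-IHT estimates $\beta^*$ at a minimax near-optimal rate, and that the leading factor $\log p$ disappears when the nonzero coefficients are large. The present paper gives a simpler proof of that result.

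\subsection{Literature review}

\noindent{\bf Adversarial contamination~}
Treating \eqref{model} as a regression on the augmented design $(X\mid\sqrt n I_n)$ is a well-established device \citep{SO11,NT13}, and \citet{SWS22} impose a restricted isometry condition directly on this matrix. The joint error of $(\beta,\theta)$ depends on the contamination through $\sqrt{o/n}$, up to logarithms. For the $\ell_1$-penalized estimator, \citet{DT19} showed that the error of $\beta$ alone depends on it only through $o/n$. \citet{LY26} obtained this rate for hard thresholding and added signal adaptivity.

\smallskip
\noindent{\bf Iterative hard thresholding and signal adaptivity~}
The version of IHT that keeps a fixed number of coordinates has short convergence proofs when the restricted isometry constant is small \citep{BD09,F12}. Decreasing thresholds are studied by \citet{JJL17}, \citet{N20} and \citet{HHY25}. Without contamination, signal adaptivity is known for multi-stage convex relaxation \citep{Z10,FLSZ18}, for IHT \citep{N20} and for hard thresholding pursuit \citep{ZLLWY25}. The closest precursor of the analysis of AC-IHT is that of \citet{N20}, whose induction carries a support bound together with an error bound.

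\subsection{Motivation and inspiration}

The only earlier proof of the theorem that we know is the original one. It carries a support bound and an error bound for each of $\beta$ and $\theta$. These four bounds feed into one another, and the induction closes when the two thresholds stay inside a planar feasible region. The thresholding step is then analyzed again for strong signals, and once more around the oracle estimator. This suggests a question:
\begin{quote}
\emph{Can one analysis of one iteration give all of these results, with no feedback between the bounds for $\beta$ and for $\theta$?}
\end{quote}

Our answer builds on several earlier ideas. From \citet{N20} we take the decomposition of the gradient step, the comparison of the error with the current threshold, and the device of examining a bounded part of the new support first. From the Lasso analysis of \citet{DT19} we take the order of the argument, in which the joint error is bounded before $\beta$ is isolated. Charging a misclassified coordinate to its own estimation error, with a remainder that counts weak signals, is familiar from \citet{Z10} and \citet{FLSZ18}. Our scalar inequality is a pointwise form of that idea and of the indicator estimates in the second-stage proof of \citet{LY26}.

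\subsection{Main contributions}

\begin{itemize}
\item \textbf{A short proof of signal adaptivity}~ The proof has three steps. First, a scalar inequality replaces the thresholding operator by a linear bound and a remainder on the true support. Second, an induction bounds the joint error. It needs no sparsity hypothesis, since each false discovery contributes at least a squared threshold to the squared error. Third, the population Gram matrix is block diagonal, so the same scalar inequality gives a one-dimensional recursion for the error of $\beta$. Both rates of the theorem are read off from this recursion.

\item \textbf{The oracle property by recentering}~ When the scalar inequality is centered at the oracle estimator, its remainder vanishes. Geometric convergence and exact support recovery follow.

\item \textbf{The role of the thresholds}~ The terms of the limiting thresholds that involve $s$ and $o$ are not needed for any $\ell_2$ bound. On the other hand, some link between the two initial thresholds is necessary.
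\end{itemize}

Table~\ref{tab} compares the two proofs. No result of \citet{LY26} is used. The only outside tools for the upper bounds are the sub-Gaussian tail bound, Bernstein's inequality and nets of the sphere.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the proofs of Theorems 1--3.}\label{tab}
\begin{tabular}{lll}
\toprule
 & \citet{LY26} & This paper\\
\midrule
Design & isometry, incoherence, clean-sample eigenvalue & one deviation bound\\
Thresholding step & seven vector estimates & one scalar inequality\\
Induction hypothesis & four coupled bounds & one bound\\
Limiting thresholds & solve a system of two inequalities & each dominates its own noise\\
Strong signals & a new contraction argument & one term of the remainder vanishes\\
Oracle estimator & block formulas, two coupled recursions & the whole remainder vanishes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization of the paper}

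Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the results, with Theorems 1--3 and Corollary 1 numbered as in \citet{LY26}. Section~\ref{sec:disc} discusses the initialization and the scope of the paper. The complete proof of the main theorem is in Appendices~\ref{app:props}--\ref{app:th2}, and the remaining appendices treat the other results.

\smallskip
\noindent\textbf{Notation}~ The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. Subscripts by index sets denote subvectors and submatrices, and $S^*=\supp(\beta^*)$. A random variable $W$ is $\nu$-sub-Gaussian if $\mathbf Ee^{uW}\le e^{\nu^2u^2/2}$ for all real $u$. A random vector is $\nu$-sub-Gaussian if its inner product with every unit vector is. Constants, including those hidden in $\lesssim$, depend only on the parameters $M,\eta,\kappa,C_1,C_2$ introduced below. We write $x_n\prec y_n$ when $x_n/y_n\to0$.

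\section{Two-stage AC-IHT Algorithm}\label{sec:alg}

Stack the unknowns as $z=(\beta,\theta)\in\mathbb R^{p+n}$, with index blocks $P=\{1,\dots,p\}$ and $Q=\{p+1,\dots,p+n\}$. Put
\[
D=\bigl(X/\sqrt n\mid I_n\bigr),\qquad y=Y/\sqrt n=Dz^*+\xi/\sqrt n .
\]
Let $\mathcal T_\ell(x)=x\,\mathbf 1(|x|\ge\ell)$. Starting from $z^0=0$, AC-IHT takes a gradient step of size $\eta$ and thresholds each coordinate:
\begin{equation}\label{iter}
z^{t+1}_j=\mathcal T_{\lambda^{t+1}_j}\Bigl(\bigl[z^t+\eta D^\top(y-Dz^t)\bigr]_j\Bigr),
\qquad
\lambda_j^t=\begin{cases}
(\kappa^t\lambda_{\beta,0})\vee\lambda_\beta,& j\in P,\\
(\kappa^t\lambda_{\theta,0})\vee\lambda_\theta,& j\in Q.
\end{cases}
\end{equation}

\textbf{The first stage} lasts until the first time $T$ at which both thresholds equal their limits $\lambda_\beta$ and $\lambda_\theta$. It returns $(\widehat\beta,\widehat\theta)=z^T$.

\textbf{The second stage} performs $m$ further iterations at these limits and returns $(\tilde\beta,\tilde\theta)=z^{T+m}$. Any $m\ge\log_{1/\kappa}n$ will do.

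\section{Theoretical Guarantees}\label{sec:theory}

The assumptions are those of \citet{LY26}. As in their proofs, the constant in Assumption~\ref{as:n} is small enough and the constants in Assumptions~\ref{as:beta} and~\ref{as:theta} are large enough. Write
\[
a=\frac{s\log p}{n},\qquad b=\frac{o\log n}{n},\qquad f=\sqrt{a+b}.
\]

\begin{assumption}[Sub-Gaussian design]\label{as:X}
The rows of $X$ are independent copies of $Z\Sigma^{1/2}$, where the row vector $Z$ has i.i.d.\ centered $1$-sub-Gaussian entries of unit variance. The eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a constant $M>1$.
\end{assumption}

\begin{assumption}[Sample size]\label{as:n}
We have $s\log p+o\log n\le cn$, that is $f^2\le c$, for a constant $c\in(0,1)$.
\end{assumption}

\noindent\textbf{Tuning.} The step size and the decay rate are arbitrary in the ranges
\begin{equation}\label{tuning}
\eta\in\Bigl[\frac{2M}{4M^2+1},\frac{4M}{4M^2+1}\Bigr],\qquad \kappa\in(\delta,1),\qquad\text{where }\delta=\frac{4M^2}{4M^2+1}.
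\end{equation}
Set $R=4\kappa/(\kappa-\delta)>4$. For any constants $C_1\ge4\eta R$ and $C_2\ge0$, the limiting thresholds are
\begin{equation}\label{thr}
\lambda_\beta=\frac{\sigma}{\sqrt s}\Bigl(C_1\sqrt{Ma}+C_2f\sqrt b\Bigr),\qquad
\lambda_\theta=\frac{\sigma}{\sqrt o}\Bigl(\tfrac34C_1\sqrt b+\tfrac43C_2f\sqrt{Ma}\Bigr).
\end{equation}
These are the thresholds of \citet{LY26}, whose proof takes $C_1=4\eta R$ and a particular $C_2>0$. The initial thresholds satisfy
\begin{equation}\label{init}
\sqrt s\,\lambda_{\beta,0}\ge\|\beta^*\|,\qquad \sqrt o\,\lambda_{\theta,0}\ge\|\theta^*\|,\qquad
\frac{\lambda_{\beta,0}}{\lambda_\beta}=\frac{\lambda_{\theta,0}}{\lambda_\theta}=:\tau_0\ge1 .
\end{equation}
The last condition is not printed in their Theorem~1, but they impose it at the start of its proof. Proposition~\ref{prop:counter} shows that the theorems are false without it. Conditions \eqref{tuning}--\eqref{init} are in force throughout this section.

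The analysis rests on two propositions. The first concerns the Gram matrix $G=D^\top D$, whose mean $\bar G=\operatorname{diag}(\Sigma,I_n)$ is block diagonal. For $U\subseteq P\cup Q$, let $h(U)=|U\cap P|\log p+|U\cap Q|\log n$.

\begin{proposition}[Concentration of the augmented design]\label{prop:design}
There is an absolute constant $C_0$ such that, under Assumption~\ref{as:X} and for each $H\in[1,n]$, with probability at least $1-e^{-3H}$,
\[
\|(G-\bar G)_{U,U}\|\le C_0M\sqrt{H/n}\qquad\text{for all $U$ with $h(U)\le H$.}
\]
\end{proposition}

\begin{proposition}[Scalar thresholding inequality]\label{prop:scalar}
Let $\ell>0$, $R>1$ and $x,u,w\in\mathbb R$, with $|w|\le\ell/R$. Then
\[
\Bigl(1-\frac1R\Bigr)\bigl|\mathcal T_\ell(x+u+w)-x\bigr|\le|u|+|w|\,\mathbf 1(x\ne0)+\ell\,\mathbf 1(0<|x|<R\ell).
\]
\end{proposition}

In our applications $x$ is the signal, $u$ the optimization error and $w$ the noise. Thus the noise matters only on the support, and the threshold matters only at weak signals.

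\subsection{Property of the first stage estimation}

\begin{theorem}[Initial estimation]\label{th1}
Under Assumptions~\ref{as:X} and~\ref{as:n}, with probability $1-O(p^{-3}+n^{-3})$, every iterate $z^t=(\beta^t,\theta^t)$ with $t\ge T$ satisfies
\[
\|\beta^t-\beta^*\|^2\lesssim\sigma^2\Bigl(\frac{s\log p}{n}+\frac{o^2\log^2n}{n^2}\Bigr),\qquad
\|\theta^t-\theta^*\|^2\lesssim\sigma^2\Bigl(\frac{o\log n}{n}+\frac{s^2\log^2p}{n^2}\Bigr).
\]
If $C_2>0$, then also $\|\beta^t\|_0\lesssim s$ and $\|\theta^t\|_0\lesssim o$. In particular, these bounds hold for $(\widehat\beta,\widehat\theta)$.
\end{theorem}

\subsection{Property of the two-stage estimation}

\begin{assumption}[Signal condition for $\beta^*$]\label{as:beta}
Every nonzero entry of $\beta^*$ has magnitude at least
$C_\beta\sigma\bigl(\sqrt{\frac{\log p}{n}}+\frac{o\log n}{n\sqrt s}\bigr)$.
\end{assumption}

We can now state the main theorem.

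\begin{theorem}[Signal-adaptive estimation]\label{th2}
Let Assumptions~\ref{as:X} and~\ref{as:n} hold and let $\varrho\in(0,1)$. With probability at least $1-\varrho-O(p^{-3}+n^{-3})$,
\[
\|\tilde\beta-\beta^*\|^2\lesssim
\begin{cases}
\sigma^2\Bigl(\dfrac{s+\log(1/\varrho)}{n}+\dfrac{(s\log p+o\log n)^2}{n^2}\Bigr)&\text{under Assumption~\ref{as:beta}},\\[10pt]
\sigma^2\Bigl(\dfrac{s\log p}{n}+\dfrac{o^2\log^2n}{n^2}\Bigr)&\text{in all cases}.
\end{cases}
\]
If $C_2>0$, then also $\|\tilde\beta\|_0\lesssim s$ and $\|\tilde\theta\|_0\lesssim o$.
\end{theorem}

\begin{corollary}[Selection error]\label{cor1}
Let Assumptions~\ref{as:X}--\ref{as:beta} hold, with $s\to\infty$ and $o^2\log^2n/n\prec s\log p\prec n$. Then $|\supp(\tilde\beta)\,\triangle\,S^*|\prec s$ with probability $1-O(p^{-3}+n^{-3})$.
\end{corollary}

The oracle estimator $z^\dagger=(\beta^\dagger,\theta^\dagger)$ minimizes $\|y-Dz\|$ over vectors supported in $\supp(z^*)$. The iterates approach it when the outliers are large as well.

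\begin{assumption}[Signal condition for $\theta^*$]\label{as:theta}
Every nonzero entry of $\theta^*$ has magnitude at least
$C_\theta\sigma\bigl(\sqrt{\frac{\log n}{n}}+\frac{s\log p}{n\sqrt o}\bigr)$.
\end{assumption}

\begin{theorem}[Oracle estimation and selection consistency]\label{th3}
Under Assumptions~\ref{as:X}--\ref{as:theta}, with probability $1-O(p^{-3}+n^{-3})$,
\[
\|z^{T+k}-z^\dagger\|\le\sigma\kappa^k\ \text{ for all }k\ge0,\qquad
\supp(\tilde\beta)=\supp(\beta^*),\qquad\supp(\tilde\theta)=\supp(\theta^*).
\]
Outside a further event of probability at most $\varrho\in(0,1)$, we have $\|\tilde\beta-\beta^*\|^2\lesssim\sigma^2\{s+\log(1/\varrho)\}/n$.
\end{theorem}

\begin{remark}[Universal thresholds]
The case $C_2>0$ gives the statements of \citet{LY26}. The case $C_2=0$ is additional. There $\lambda_\beta$ and $\lambda_\theta$ are constant multiples of $\sigma\sqrt{\log p/n}$ and $\sigma\sqrt{\log n/n}$, and involve neither $s$ nor $o$. The signal conditions enter only through $\min_{j\in S^*}|\beta_j^*|\ge R\lambda_\beta$ in Theorem~\ref{th2}, and through the requirement that each nonzero entry of $z^*$ be at least $R+1$ times its limiting threshold in Theorem~\ref{th3}. For $C_2=0$, the second terms in Assumptions~\ref{as:beta} and~\ref{as:theta} can therefore be dropped.
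\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Relationship between the initial thresholds}

If the outliers are huge and $\lambda_{\beta,0}$ is moderate, thresholding fails to keep $\beta^t$ sparse and the gradient step becomes unstable. This is why \eqref{init} links the two initial thresholds.

\begin{proposition}[Divergence under unrelated initial thresholds]\label{prop:counter}
Fix $M,\eta,\kappa,C_1,C_2$. Let $p=n^2$, let $X$ have independent standard Gaussian entries, and let $\xi$ consist of independent random signs, so that $\sigma=1$. Take
\[
\beta^*=(1,0,\dots,0)^\top,\qquad\theta^*=(n,0,\dots,0)^\top,\qquad\lambda_{\beta,0}=2,\qquad\lambda_{\theta,0}=2n .
\]
For large $n$, Assumptions~\ref{as:X}--\ref{as:theta} hold and the first two inequalities in \eqref{init} are strict. Nevertheless, with probability at least $1-2e^{-n/2}$, we have $\|\beta^t\|\ge n$ for every $t\ge1$.
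\end{proposition}

\subsection{Limitations and future directions}

We have treated the upper bounds for the linear model. The lower bounds, the central limit theorem and the extensions to generalized linear models and heavy-tailed noise in \citet{LY26} are not reproved here. Our argument bounds the noise coordinate by coordinate, so it does not narrow the logarithmic gap between their upper and lower bounds. It would be interesting to know whether an equally short proof can replace $\log p$ and $\log n$ by $\log(ep/s)$ and $\log(en/o)$.

\appendix

\section{Proof of Propositions 1 and 2}\label{app:props}

\subsection{Preliminary}

We use three textbook facts. The first is the Chernoff bound. For the other two, see Lemmas 5.2--5.4, Lemma 5.14, Corollary 5.17 and Remark 5.18 in \citet{V12}.
\begin{itemize}
\item[(F1)] If $W$ is $\nu$-sub-Gaussian, then $\mathbf P(|W|>\nu u)\le2e^{-u^2/2}$ for $u>0$.
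\item[(F2)] If $W_1,\dots,W_n$ are independent and $\nu$-sub-Gaussian, then for $u>0$ and an absolute constant $c_0>0$,
\[
\mathbf P\Bigl(\Bigl|\frac1n\sum_i(W_i^2-\mathbf EW_i^2)\Bigr|>\nu^2u\Bigr)\le2e^{-c_0n\min(u,u^2)}.
\]
\item[(F3)] The unit sphere of $\mathbb R^d$ contains a set $N$ of at most $9^d$ points such that $\|x\|\le2\max_{v\in N}|v^\top x|$ for every vector $x$, and $\|E\|\le2\max_{v\in N}|v^\top Ev|$ for every symmetric matrix $E$.
\end{itemize}
By (F1), (F3) and a union bound, a $\nu$-sub-Gaussian vector $\omega\in\mathbb R^s$ satisfies, with probability at least $1-\varrho$,
\begin{equation}\label{norm}
\|\omega\|\le2\nu\sqrt{2\log(2\cdot9^s/\varrho)}\lesssim\nu\sqrt{s+\log(1/\varrho)}.
\end{equation}

\subsection{Proof of Proposition 1}

Fix a unit vector $v\in\mathbb R^{p+n}$. The entries $W_i$ of $Xv_P$ are independent and $\sqrt M$-sub-Gaussian, and
\[
v^\top(G-\bar G)v=\frac1n\sum_{i=1}^n(W_i^2-\mathbf EW_i^2)+\frac2{\sqrt n}\sum_{i=1}^nv_{p+i}W_i .
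\]
Apply (F2) to the first term and (F1) to the second, which is $2\sqrt{M/n}$-sub-Gaussian. Since $H\le n$, a large enough absolute constant $C_0$ gives
\[
\mathbf P\Bigl(|v^\top(G-\bar G)v|>\tfrac12C_0M\sqrt{H/n}\Bigr)\le4e^{-12H}.
\]
We count supports with weights, as in model selection \citep{BM01}. Because
\[
\sum_Ue^{-h(U)}=(1+1/p)^p(1+1/n)^n\le e^2,
\]
at most $e^{H+2}$ sets have $h(U)\le H$. Each has $|U|\le H/\log2$, so its net from (F3) has at most $e^{4H}$ points. A union bound over all these points gives failure probability at most $4e^{2-7H}\le e^{-3H}$. \qed

\subsection{Proof of Proposition 2}

Let $d=\mathcal T_\ell(x+u+w)-x$.

If $|x+u+w|\ge\ell$, then $d=u+w$ and $|d|\le|u|+|w|$. This suffices when $x\ne0$. When $x=0$ we have $|d|\ge\ell$, so $|w|\le|d|/R$.

If $|x+u+w|<\ell$, then $d=-x$. This suffices when $x=0$. When $x\ne0$ we have $|d|\le|u|+|w|+\ell$, and $\ell\le|d|/R$ unless $|x|<R\ell$. \qed

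\section{Proof of Theorem 1}\label{app:th1}

We fix a good event, bound the joint error by induction, and then separate the two blocks.

\subsection{Preliminary}

Let $\lambda\in\mathbb R^{p+n}$ have entries $\lambda_\beta$ on $P$ and $\lambda_\theta$ on $Q$. By \eqref{init}, the thresholds at time $t$ are $\tau_t\lambda$, where $\tau_t=(\kappa^t\tau_0)\vee1$. Note that $\tau_{t+1}\ge\kappa\tau_t$, and that $\tau_t=1$ for $t\ge T$. Put
\[
U^*=\supp(z^*),\qquad\Lambda^2=s\lambda_\beta^2+o\lambda_\theta^2,
\]
so that $\|\lambda_{U^*}\|\le\Lambda$ and every $\lambda_j\le\Lambda$. Since $f\sqrt a$ and $f\sqrt b$ are at most $f^2=a+b\le1$, \eqref{thr} gives
\begin{equation}\label{sizes}
\Lambda\lesssim\sigma f,\qquad
\sqrt s\,\lambda_\beta+\sigma f^2\lesssim\sigma(\sqrt a+b),\qquad
\sqrt o\,\lambda_\theta+\sigma f^2\lesssim\sigma(\sqrt b+a).
\end{equation}
Since $C_1\ge4\eta R$, it also gives
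\begin{equation}\label{lower}
\lambda_\beta/R\ge4\eta\sigma\sqrt{M\log p/n},\qquad\lambda_\theta/R\ge3\eta\sigma\sqrt{\log n/n}.
\end{equation}

\noindent\textbf{The design.} Call a set $U$ \emph{small} if $\|\lambda_U\|^2\le3R^2\Lambda^2$. Singletons and $U^*$ are small. By \eqref{lower}, $h(U)\lesssim n\|\lambda_U\|^2/\sigma^2$. Hence, by \eqref{sizes}, every small set has $h(U)\le Knf^2$ for a constant $K\ge1$. Apply Proposition~\ref{prop:design} with $H=Knf^2$, which lies in $[\log(np),n]$ by Assumption~\ref{as:n}. With probability at least $1-(np)^{-3}$,
\begin{equation}\label{design}
\|(G-\bar G)_{U,U}\|\le\gamma:=C_0M\sqrt K f\qquad\text{for all small }U.
\end{equation}
Assumption~\ref{as:n} also gives $\gamma\le1/(2M)$, so the eigenvalues of $G_{U,U}$ lie in $[1/(2M),2M]$.

Let $A=I-\eta G=(I-\eta\bar G)-\eta(G-\bar G)$. The matrix $I-\eta\bar G$ is block diagonal, and its eigenvalues lie in $[0,1-\eta/M]$ because $\eta M<1$. By \eqref{tuning}, $1-\eta/M+\eta\gamma\le1-\eta/(2M)\le\delta$. Therefore, for $v$ supported in a small set $U$ and for either block $B\in\{P,Q\}$,
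\begin{equation}\label{linear}
\|(Av)_U\|\le\delta\|v\|,\qquad\|(Av)_{U\cap B}\|\le\delta\|v_B\|+\gamma\|v\| .
\end{equation}

\noindent\textbf{The noise.} Condition on a design satisfying \eqref{design}, and let $\zeta=\eta D^\top\xi/\sqrt n$. The columns of $D$ have norm at most $\sqrt{2M}$ on $P$ and norm $1$ on $Q$. By (F1), \eqref{lower} and a union bound, with probability at least $1-2p^{-3}-2n^{-3}$,
\begin{equation}\label{noise}
|\zeta_j|\le\lambda_j/R\qquad\text{for all }j.
\end{equation}
The rest of this appendix is deterministic, given \eqref{design} and \eqref{noise}.

\subsection{Mathematical induction}

Let $e^t=z^t-z^*$. This vector is supported in $U_t=U^*\cup\supp(z^t)$. The vector being thresholded in \eqref{iter} equals $z^*+Ae^t+\zeta$, so Proposition~\ref{prop:scalar} gives
\begin{equation}\label{key}
\Bigl(1-\frac1R\Bigr)|e^{t+1}_j|\le|(Ae^t)_j|+r_j^{t+1},\qquad
r^t_j:=|\zeta_j|\,\mathbf 1(z_j^*\ne0)+\tau_t\lambda_j\,\mathbf 1(0<|z^*_j|<R\tau_t\lambda_j).
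\end{equation}
The remainder satisfies $r_j^t\le2\tau_t\lambda_j\mathbf 1(j\in U^*)$. Moreover, each $j\in U_t\setminus U^*$ has survived thresholding, so $|e_j^t|\ge\tau_t\lambda_j$. Hence
\begin{equation}\label{support}
\|\lambda_J\|^2\le\Lambda^2+\|e^t_J\|^2/\tau_t^2\qquad\text{for every }J\subseteq U_t .
\end{equation}

We claim that
\begin{equation}\label{joint}
\|e^t\|\le R\tau_t\Lambda\qquad\text{for all }t\ge0 .
\end{equation}
For $t=0$ this follows from \eqref{init}. Suppose it holds at time $t$. Then $\|\lambda_{U_t}\|^2\le(R^2+1)\Lambda^2$ by \eqref{support}. Let $J$ be an inclusion-maximal subset of $U_{t+1}$ with $\|\lambda_J\|^2\le(R^2+2)\Lambda^2$. The set $J\cup U_t$ is small because $R>4$. So \eqref{key}, \eqref{linear} and the identity $\delta R/\kappa=R-4$ yield
\[
\Bigl(1-\frac1R\Bigr)\|e_J^{t+1}\|\le\delta R\tau_t\Lambda+2\tau_{t+1}\Lambda\le(R-2)\tau_{t+1}\Lambda .
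\]
Thus $\|e^{t+1}_J\|\le R\tau_{t+1}\Lambda$, and \eqref{support} gives $\|\lambda_J\|^2\le(R^2+1)\Lambda^2$. As every $\lambda_j^2\le\Lambda^2$, there is room in $J$ for any further index. Maximality forces $J=U_{t+1}$, which proves \eqref{joint} at time $t+1$.

\subsection{Separating the two blocks}

By \eqref{support} and \eqref{joint}, the set $U_t\cup U_{t+1}$ is small for every $t$, and $\gamma\|e^t\|\lesssim\tau_t\sigma f^2$. Take the Euclidean norm of \eqref{key} over $U_{t+1}\cap B$ and use the second bound in \eqref{linear}. For $B\in\{P,Q\}$ and a constant $C$, this gives
\begin{equation}\label{block}
\|e_B^{t+1}\|\le q\|e_B^t\|+C\tau_t\sigma f^2+2\|r_B^{t+1}\|,\qquad q:=\frac{\delta}{1-1/R}=\frac{R-4}{R-1}\,\kappa<\kappa .
\end{equation}

Take $B=P$ and divide by $\tau_{t+1}$. The numbers $x_t=\|e_P^t\|/\tau_t$ satisfy
\[
x_0\le\sqrt s\,\lambda_\beta,\qquad x_{t+1}\le(q/\kappa)\,x_t+(C/\kappa)\,\sigma f^2+4\sqrt s\,\lambda_\beta .
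\]
Summing the geometric series and using \eqref{sizes}, we get $x_t\lesssim\sigma(\sqrt a+b)$ uniformly in $t$. For $t\ge T$ this is the stated error bound for $\beta^t$.

If $C_2>0$, then $\sqrt s\,\lambda_\beta\gtrsim\sigma(\sqrt a+b)$ because $f\sqrt b\ge b$. Hence $\|\beta^t\|_0\le s+x_t^2/\lambda_\beta^2\lesssim s$. The bounds for $\theta^t$ follow in the same way from $B=Q$, with $(s,\lambda_\beta,a,b)$ replaced by $(o,\lambda_\theta,b,a)$. \qed

\section{Proof of Theorem 2}\label{app:th2}

Theorem~\ref{th1} at time $T+m$ gives the sparsity bounds and the rate that holds in all cases. Under Assumption~\ref{as:beta}, \eqref{sizes} gives $\min_{j\in S^*}|\beta_j^*|\ge R\lambda_\beta$. For $t\ge T$, the second term of $r^t$ then vanishes on $P$, so $\|r_P^t\|=\|\zeta_{S^*}\|$. Iterating \eqref{block} from time $T$, we obtain
\[
\|\tilde\beta-\beta^*\|\lesssim q^m\|e^T\|+\sigma f^2+\|\zeta_{S^*}\| .
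\]
The first term is $\lesssim\sigma/n$, by \eqref{joint} and $q^m\le\kappa^m\le1/n$. The second equals $\sigma(s\log p+o\log n)/n$. For the third, condition only on a design satisfying \eqref{design}. Since $\|G_{S^*,S^*}\|\le2M$, the vector $\zeta_{S^*}$ is $\eta\sigma\sqrt{2M/n}$-sub-Gaussian. By \eqref{norm}, $\|\zeta_{S^*}\|\lesssim\sigma\sqrt{\{s+\log(1/\varrho)\}/n}$ outside an event of probability at most $\varrho$. \qed

\section{Proof of Corollary 1}

Each index in $\supp(\tilde\beta)\,\triangle\,S^*$ contributes at least $\lambda_\beta^2\gtrsim\sigma^2a/s$ to $\|\tilde\beta-\beta^*\|^2$. Theorem~\ref{th2} with $\varrho=p^{-3}$ therefore gives
\[
\frac{|\supp(\tilde\beta)\,\triangle\,S^*|}{s}\lesssim\frac1{\log p}+\frac1s+a+\frac{b^2}{a}.
\]
All four terms tend to zero under the stated conditions. \qed

\section{Proof of Theorem 3}

Condition on a design satisfying \eqref{design}. Let $D_*$ consist of the columns of $D$ indexed by the nonrandom set $U^*$, and let $\Pi$ be the orthogonal projection onto their span. Then
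\[
(z^\dagger-z^*)_{U^*}=\frac{(D_*^\top D_*)^{-1}D_*^\top\xi}{\sqrt n},\qquad
\zeta^\dagger:=\eta D^\top(y-Dz^\dagger)=\frac{\eta D^\top(I_n-\Pi)\xi}{\sqrt n}.
\]
The vector $\zeta^\dagger$ vanishes on $U^*$. Since $I_n-\Pi$ does not lengthen any column of $D$, the proof of \eqref{noise} applies to $\zeta^\dagger$ as well.

The vector $z^\dagger-z^*$ is $\sigma\sqrt{2M/n}$-sub-Gaussian, because $\|(D_*^\top D_*)^{-1}\|\le2M$. From $R\ge4/(1-\delta)$ we get $\eta R\ge8M$, so \eqref{lower} implies $\lambda_\beta\ge4\sigma\sqrt{M\log p/n}$ and $\lambda_\theta\ge4\sigma\sqrt{M\log n/n}$. By (F1), with probability $1-O(p^{-3}+n^{-3})$, we thus have \eqref{noise} together with
\[
|\zeta_j^\dagger|\le\lambda_j/R\qquad\text{and}\qquad|z_j^\dagger-z_j^*|\le\lambda_j\qquad\text{for all }j .
\]
Assumptions~\ref{as:beta} and~\ref{as:theta} and \eqref{sizes} give $|z_j^*|\ge(R+1)\lambda_j$ on $U^*$. Hence $|z_j^\dagger|\ge R\lambda_j$ on $U^*$.

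The vector being thresholded in \eqref{iter} also equals $z^\dagger+A(z^t-z^\dagger)+\zeta^\dagger$. For $t\ge T$, apply Proposition~\ref{prop:scalar} with $x=z_j^\dagger$ and $w=\zeta_j^\dagger$. Both remainder terms vanish. Since $U_t\cup U_{t+1}$ is small, \eqref{linear} yields
\[
\|z^{t+1}-z^\dagger\|\le q\,\|z^t-z^\dagger\|\qquad\text{for }t\ge T .
\]
Also $\|z^T-z^\dagger\|\le(R+1)\Lambda\le\sigma$, by \eqref{joint}, \eqref{sizes} and Assumption~\ref{as:n}. As $q<\kappa$, this proves the geometric bound.

In particular, $\|z^{T+m}-z^\dagger\|\le\sigma/n<\min_j\lambda_j$. In both $z^{T+m}$ and $z^\dagger$, a nonzero $j$th entry has magnitude at least $\lambda_j$, so both have support $U^*$. Finally, $\|\tilde\beta-\beta^*\|\le\sigma/n+\|\beta^\dagger-\beta^*\|$, and \eqref{norm} applied to $(\beta^\dagger-\beta^*)_{S^*}$ gives the stated rate. \qed

\section{Proof of Proposition 3}

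Here $s=o=1$, and the hypotheses are immediate for large $n$. For $p\ge n$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ \citep[Corollary~5.35]{V12}. Taking $u=\sqrt n$, we may assume that those of $X$ lie in $[n/2,2n]$. Then $DD^\top\succeq(n/4)I_n$ and $\|X/\sqrt n\|\le2\sqrt n$.

Let $v^t=y-Dz^t$ be the residual, and write $z^{t+1}=z^t+\eta D^\top v^t+d^t$. Thresholding moves each coordinate by at most its threshold, which for large $n$ is at most $2$ on $P$ and $2n$ on $Q$. So $\|d_P^t\|\le2n$, $\|d^t_Q\|\le2n^{3/2}$, and
\[
v^{t+1}=(I_n-\eta DD^\top)v^t-Dd^t,\qquad\|Dd^t\|\le6n^{3/2}.
\]
Initially $\|v^0\|\ge n-2\sqrt n-1\ge n/2$ and $\theta^0=0$. If $\|v^t\|\ge n/2$ and $\|\theta^t\|\le\|v^t\|/4$, then for large $n$,
\[
\|v^{t+1}\|\ge\Bigl(\frac{\eta n}4-1-12\sqrt n\Bigr)\|v^t\|\ge\frac{\eta n}8\|v^t\|,\qquad
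\|\theta^{t+1}\|\le(2+4\sqrt n)\|v^t\|\le\frac{\|v^{t+1}\|}4 .
\]
By induction these inequalities hold for all $t$. Since $X\beta^t/\sqrt n=v^0-v^t-\theta^t$, every $t\ge1$ satisfies
\[
2\sqrt n\,\|\beta^t\|\ge\|v^t\|-\|v^0\|-\|\theta^t\|\ge\frac{\|v^t\|}2\ge\frac{\eta n^2}{32}.
\]
Hence $\|\beta^t\|\ge n$ for all $t\ge1$ once $n$ is large. \qed

\end{document}
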